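\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Sh}{Sh}
\DeclareMathOperator{\inte}{int}

\title{Existence and Size of Probabilistic Reachable Sets under Hard Input Constraints and Stationary Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study probabilistic reachable sets (PRS) for stochastic model predictive control (MPC) with hard input constraints and unbounded, correlated disturbances. The system is linear, stabilizable and has spectral radius one, with Jordan blocks of any size. For stationary disturbances with finite mean, bounded PRS of every probability level below one exist if the resonant amplitude of the disturbance lies in the interior of an explicit convex set, and only if it lies in that set. Given any fixed positive input margin, we construct a causal tube controller which does not depend on the disturbance distribution and is optimal up to constants for every stationary disturbance. Its violation probability at radius $\kappa r$ is at most $\kappa$ times the smallest violation probability at radius $r\ge1$ that can be achieved with knowledge of the entire future. The constant $\kappa$ depends only on the system, the input set and the margin. Without a margin, we determine the order of the smallest PRS for classes of long-memory Gaussian and of heavy-tailed disturbances. The resulting PRS can be used directly in stochastic MPC with indirect feedback.
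\end{abstract}

\section{Introduction}

Actuator limits are hard, whereas many disturbance models have unbounded support and are correlated in time. Stochastic MPC with indirect feedback, introduced by Hewing, Wabersich and Zeilinger~\cite{HWZ}, handles such disturbances by splitting the state into a nominal part and an error which does not depend on the online optimization. Closed-loop chance constraints then follow from a probabilistic reachable set (PRS) of the error. The tube controller in~\cite{HWZ} is linear, so unbounded disturbances allow only chance constraints on the input. The same holds when linear feedback is optimized online~\cite{Bartos}. The argument of~\cite{HWZ} applies equally to a bounded tube controller, provided that it has a PRS. This raises three questions. For which disturbances do bounded PRS exist over an infinite horizon? How small can they be? How much must one know about the disturbance to attain this size?

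Existing results fall into two groups. In stochastic MPC, hard input constraints have been combined with sampled PRS over a finite horizon~\cite{HZ}, and with analytic PRS for open-loop stable systems under independent noise~\cite{Koehler,Karam}. Correlated disturbances are treated in~\cite{HWZ,Fiacchini} for linear error dynamics. The second group concerns stabilization with bounded inputs~\cite{Yang}. Bounded variance is achievable for Lyapunov stable systems under independent noise with moment bounds~\cite{Ramponi,Chatterjee}, and for all systems without exponentially unstable modes under white noise~\cite{Stoorvogel}. For Lyapunov stable systems, the state remains bounded under deterministic disturbances without large sustained resonant components~\cite{Wang}. These results do not cover general stationary disturbances, and they do not compare violation probabilities with the best possible ones.

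This paper answers the three questions for stationary disturbances and stabilizable systems of spectral radius one, up to a boundary case and constant factors. Theorem~\ref{thm:exist} gives the threshold for existence, assuming only a finite mean. Theorem~\ref{thm:universal} shows that a small input margin replaces all knowledge of the distribution and of the future, at all radii $r\ge1$ at once and without any moment assumption. Theorem~\ref{thm:size} bounds the optimal violation probability from both sides in terms of the open-loop response. For a scalar integrator, the first result is the analogue of Loynes' stability theorem for queues~\cite{Loynes}, and the rates derived from the third are classical queueing asymptotics~\cite{Duffield,Veraverbeke}. Comparisons with a clairvoyant controller are studied in competitive control~\cite{Goel}, and trading a margin for clairvoyance comes from scheduling~\cite{Kalyan}. A bound on a cost ratio, however, does not compare violation probabilities, since a controller that meets a chance constraint may have infinite cost.

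The proofs start from the observation that the disturbance cancels in the difference between the actual error and that of a clairvoyant controller. The actual error is thus a measurement of this difference, corrupted by noise of unknown level and by arbitrary outliers whenever the clairvoyant violates its constraint. We estimate the difference by medians over windows selected by Lepskii's rule~\cite{Lepskii}. We then reduce it by extremal aiming~\cite{Krasovskii} along Korobov's controllability functions~\cite{Korobov}, weighted as in max-weight scheduling~\cite{Tassiulas}. The main difficulty is that Jordan blocks of different sizes share the actuators but recover on different time scales.

\section{Preliminaries}

\subsection{Notation}

We write $|x|$ for the Euclidean norm, $\ball$ for the closed unit ball, $\ominus$ for the Pontryagin difference, $\#$ for cardinality, and $\N=\{0,1,\ldots\}$. Time intervals consist of integers, and $\Delta V(k)=V(k+1)-V(k)$. Stationarity is meant in the strict sense. The letter $C$ denotes positive constants which may change from line to line. Unless stated otherwise, they depend only on the system matrices, the input set and the input margin.

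\subsection{Considered System}

The plant is $x(k+1)=Ax(k)+Bu_x(k)+w(k)$ with $x(k)\in\mathbb{R}^n$. It is subject to the constraints
\begin{equation}\label{eq:constraints}
\Pr(x(k)\in\set{X})\ge p,\qquad u_x(k)\in\set{U}\qquad\text{for all }k\in\N .
\end{equation}
Following~\cite{HWZ}, we write $x=z+e$ and $u_x=v+u$, where $z(k+1)=Az(k)+Bv(k)$ and $z(0)=x(0)$. The error then satisfies
\begin{equation}\label{eq:error}
e(k+1)=Ae(k)+Bu(k)+w(k),
\end{equation}
with $e(0)=0$ unless stated otherwise. A compact convex set $U$ is reserved for the input $u$. A \emph{causal controller} selects $u(k)$ as a measurable function of $e(0),\ldots,e(k)$.

\begin{assumption}\label{ass}
The pair $(A,B)$ is stabilizable and $A$ has spectral radius one.
\end{assumption}

Assumption~\ref{ass} holds throughout the paper.

\begin{remark}[Other spectral radii]
If $A$ is Schur stable, all $U$-valued inputs give trajectories within a bounded distance of each other, and the questions above are trivial at this level of precision. Suppose instead that $\phi^*A=\lambda\phi^*$ with $|\lambda|>1$, and that $w$ is i.i.d.\ nondegenerate Gaussian. The input contributes a bounded amount to $\lambda^{-k}\phi^*e(k)$, while the contribution of $w$ converges to a nondegenerate Gaussian variable. The error therefore diverges with positive probability.
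\end{remark}

\subsection{Coordinates}

Let $J$ be the shift $(\xi_1,\ldots,\xi_m)\mapsto(0,\xi_1,\ldots,\xi_{m-1})$. A Jordan block with eigenvalue $\lambda\neq0$ is similar to $\lambda e^{J}$. Grouping the real Jordan blocks on the unit circle by their size $m$, we can therefore choose coordinates $x=(x^{[0]},x^{[1]},\ldots,x^{[n]})$ in which $A=\operatorname{diag}(A_0,\ldots,A_n)$, the matrix $A_0$ is Schur stable, and
\[
x^{[m]}=(x^{[m]}_1,\ldots,x^{[m]}_m)\in\set{H}_m^m,\qquad A_m=\Lambda_me^{J}\qquad(m\ge1).
\]
Here $\set{H}_m$ is a Euclidean space, possibly $\{0\}$, and $\Lambda_m$ is an orthogonal map acting on each component. We use these coordinates throughout, which affects only constants. The index $m$ always satisfies $m\ge1$. We write $x^c$ for $(x^{[1]},\ldots,x^{[n]})$ and $(A_c,B_c)$ for the corresponding subsystem, which is controllable. With $\Pi x=(x^{[m]}_1)_m$ and $\Lambda=\operatorname{diag}(\Lambda_m)$ we have $\Pi A=\Lambda\Pi$.

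For $\xi\in\set{H}_m^m$, $x\in\mathbb{R}^n$ and $T>0$, define
\[
D_T\xi=(T\xi_1,\ldots,T^m\xi_m),\qquad \tau(\xi)=\max_i|\xi_i|^{1/i},\qquad
\varrho(x)=\max\Big\{|x^{[0]}|,\ \max_m\tau(x^{[m]})^m\Big\}.
\]
The function $\tau$ is subadditive and satisfies $\tau(D_T\xi)=T\tau(\xi)$. It measures the time needed to remove $\xi$ with bounded inputs. If $\varrho(x)\le r$ and $r\ge1$, then $|x|\le Cr$. For integers $t$ we have
\begin{equation}\label{eq:scaling}
D_T^{-1}A_m^t=\Lambda_m^te^{(t/T)J}D_T^{-1}.
\end{equation}

\begin{lemma}[Scaling]\label{lm:scaling}
Let $T\ge1$ be an integer.
\begin{itemize}
\item[(a)] If $|b_l|\le\bar b$, then $\tau(\sum_{|l|\le nT}A_m^lb_l)\le CT$, where $C$ depends on $\bar b$.
\item[(b)] Let $t_1,\ldots,t_m\in[-nT,nT]$ be integers with $t_{i+1}-t_i=T$. The map $\xi\mapsto((A_m^{t_i}\xi)_m)_{i\le m}$ is a bijection of $\set{H}_m^m$, and $|D_T^{-1}\xi|\le CT^{-m}\max_i|(A_m^{t_i}\xi)_m|$.
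\item[(c)] If $\tau(\xi)\le\sigma T$ with $\sigma\le1$, then $\xi=\sum_{t=0}^{T-1}A_m^tg_t$ for some $g_t\in\set{H}_m^m$ with $|g_t|\le C\sigma$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By~\eqref{eq:scaling}, $|D_T^{-1}A_m^lb_l|\le C/T$ for each $l$.

(b) By~\eqref{eq:scaling}, $T^{-m}\Lambda_m^{-t}(A_m^t\xi)_m=\sum_i\frac{(t/T)^{m-i}}{(m-i)!}(D_T^{-1}\xi)_i$. Apply Lagrange interpolation at the points $t_i/T$, which have unit spacing.

(c) For $T<m$ take $g_0=\xi$ and $g_t=0$ otherwise. For $T\ge m$ let $\chi(s)=(s^{i-1}/(i-1)!)_{i\le m}$. The matrices $G_T=T^{-1}\sum_{t<T}\chi(t/T)\chi(t/T)^\top$ are positive definite and have a positive definite limit. Take $g_t=(\Lambda_m^{-t}\chi(t/T)^\top G_T^{-1}D_T^{-1}\xi,0,\ldots,0)$ and use~\eqref{eq:scaling}.
\end{proof}

\section{Probabilistic Reachable Sets}

This section states the main results. They rely on the controller of Section~\ref{sec:controller} and are proved in the Appendix.

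\subsection{Definitions}

We use the infinite-horizon version of the definition in~\cite{HWZ}.

\begin{definition}[Probabilistic reachable set]
A set $\set{R}$ is a PRS of level $p$ if $\Pr(e(k)\in\set{R})\ge p$ for all $k\in\N$. The error is \emph{tight} if it has a bounded PRS of every level $p<1$.
\end{definition}

\begin{definition}[Violation probabilities]
For a causal controller $\pi$, let $\eps_\pi(r)=\sup_k\Pr(|e(k)|>r)$. A \emph{clairvoyant input} is any process $u^*$ defined jointly with $w$, with no causality requirement. With $e^*$ the corresponding solution of~\eqref{eq:error}, let
\[
\eps^*(r,U)=\inf_{u^*}\ \sup_k\ \Pr(|e^*(k)|>r),
\]
where the infimum is over all $U$-valued clairvoyant inputs.
\end{definition}

\subsection{Existence of PRS}

Let $w$ be stationary with $\E|w(0)|<\infty$. Its \emph{resonant amplitude} is
\begin{equation}\label{eq:what}
\hat w=\lim_{T\to\infty}\hat w_T,\qquad \hat w_T=\frac1T\sum_{j=0}^{T-1}\Lambda^{-j}\Pi w(j).
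\end{equation}
The limit exists almost surely. Indeed, if $\Gamma$ is an independent Haar distributed orthogonal matrix, then $\Gamma\Lambda^{-j}\Pi w(j)$ is stationary, and Birkhoff's theorem applies. For a two-sided extension of $w$, the averages over $-T\le j<0$ have the same limit. Shifting $w$ by one step replaces $\hat w$ by $\Lambda\hat w$.

The amplitudes that the input can produce in $T$ steps form the convex set
\[
\set{M}_T(U)=\Big\{\frac1T\sum_{j=0}^{T-1}\Lambda^{-j}\Pi Bu_j\ \Big|\ u_j\in U\Big\}.
\]
Its support function in direction $y$ is the average of the almost periodic sequence $\max_{u\in U}\langle\Lambda^jy,\Pi Bu\rangle$, and hence converges. Thus $\set{M}_T(U)$ converges in the Hausdorff metric to a compact convex set $\set{M}(U)=\Lambda\set{M}(U)$ with support function
\begin{equation}\label{eq:support}
y\mapsto\lim_{T\to\infty}\frac1T\sum_{j=0}^{T-1}\max_{u\in U}\langle\Lambda^jy,\Pi Bu\rangle .
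\end{equation}

\begin{theorem}[Existence]\label{thm:exist}
Let $0\in\inte U$. There is a $U$-valued causal controller, depending only on $(A,B,U)$, such that the following holds for every stationary $w$ with $\E|w(0)|<\infty$.
\begin{itemize}
\item[(a)] If $-\hat w\in\inte\set{M}(U)$ almost surely, the error under this controller is tight.
\item[(b)] If some $U$-valued clairvoyant input makes the error tight, then $-\hat w\in\set{M}(U)$ almost surely.
\end{itemize}
\end{theorem}

No variance and no decay rate of correlations is needed. For mixing disturbances, only the mean matters.

\begin{corollary}[Mixing disturbances]\label{cor:mixing}
Let $0\in\inte U$, and let $w$ be stationary, integrable and mixing with mean $\mu$. The controller of Theorem~\ref{thm:exist} makes the error tight if $\mu+B\bar u\in\operatorname{range}(I-A)$ for some $\bar u\in\inte U$, in particular if $\mu=0$. If this holds for no $\bar u\in U$, then no $U$-valued input makes the error tight.
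\end{corollary}

\begin{remark}[Boundary case]
On the boundary of $\set{M}(U)$, the amplitude does not decide the question. Take $A=B=1$ and $U=[-1,1]$. For $w\equiv1$ the error can be kept at zero. If i.i.d.\ standard Gaussian noise is added to $w$, every error trajectory lies above a random walk and is not tight.
\end{remark}

\subsection{Comparison with Clairvoyant Inputs}

The next result holds for all stationary disturbances, including those without any moments.

\begin{theorem}[Distribution-free optimality]\label{thm:universal}
For every $\delta>0$ there are a causal controller $\pi=\pi_{U,\delta}$ with values in $U+\delta\ball$ and a constant $\kappa$, both depending only on $(A,B,U,\delta)$, such that
\begin{equation}\label{eq:universal}
\eps_\pi(\kappa r)\le\kappa\,\eps^*(r,U)
\end{equation}
for every stationary disturbance and every $r\ge1$.
\end{theorem}

In terms of PRS, if $r\ball$ with $r\ge1$ is a PRS of level $1-\eps$ under any $U$-valued input, then $\kappa r\ball$ is a PRS of level $1-\kappa\eps$ under $\pi$. The competing input may be chosen separately for each $r$, while $\pi$ stays the same.

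\begin{remark}[The margin is needed]
Consider the double integrator of Section~\ref{sec:double} with $U=[-1,1]$ and $w=-Bu^*$, where $u^*$ consists of independent uniform signs. Then $\eps^*(r,U)=0$ for all $r$. Take a $U$-valued causal controller, with $u(0)\ge0$ by symmetry. With probability $2^{-L}$ the first $L$ signs equal $-1$. The velocity is then at least one at times $1,\ldots,L$, and the position reaches $L-1$. Hence~\eqref{eq:universal} fails for $\delta=0$.
\end{remark}

\subsection{Size of PRS}

Let $S(L)=\sum_{j<L}A^{L-1-j}w(j)$ be the open-loop response. For $c>0$, define
\begin{align*}
P_c(L,r)&=\Pr\big(\tau(S^{[m]}(L))>c\max\{L,r^{1/m}\}\text{ for some }m\big),\\
\bar P_c(r)&=\sup_{L\ge1}\big[P_c(L,r)+\Pr(|S^{[0]}(L)|>cr)\big].
\end{align*}
In the following result, the controller and the clairvoyant input obey the same constraint.

\begin{theorem}[Size]\label{thm:size}
Let $\delta>0$ satisfy $\delta\ball\subseteq U/2$, so that $\pi=\pi_{U/2,\delta}$ is $U$-valued. There is a constant $\kappa$, depending only on $(A,B,U,\delta)$, such that for every stationary disturbance and every $r\ge1$,
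\[
\eps^*(r,U)\ge\frac1\kappa\bar P_\kappa(r),\qquad
\eps_\pi(\kappa r)\le\kappa\Big(\bar P_{1/\kappa}(r)+\sum_{i\ge0}P_{1/\kappa}(2^i,r)\Big).
\]
\end{theorem}

Let $r^*(\eps)$ and $r_\pi(\eps)$ be the infima of the radii with $\eps^*(r,U)\le\eps$ and $\eps_\pi(r)\le\eps$, respectively. For each eigenvalue $\lambda$ of $A$ on the unit circle, let $m_\lambda$ be the size of its largest Jordan block, and let $\bar m=\max_\lambda m_\lambda$.

\begin{corollary}[Optimal orders]\label{cor:rates}
In the setting of Theorem~\ref{thm:size}, both $r^*(\eps)$ and $r_\pi(\eps)$ have the following order as $\eps\to0$, with constants depending on the disturbance distribution.
\begin{itemize}
\item[(a)] Let $\varphi(\omega)=\prod_\lambda|e^{\mathrm{i}\omega}-\lambda|^{1-2H_\lambda}$ with $\frac12\le H_\lambda=H_{\bar\lambda}<1$. Let $w$ be stationary, centered and Gaussian, with a spectral density satisfying $\Sigma(\omega)\preceq c\,\varphi(\omega)I$ and $\Pi\Sigma(\omega)\Pi^\top\succeq c^{-1}\varphi(\omega)I$ for some $c>0$. Then the order is
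\[
(\log(1/\eps))^{\max_\lambda m_\lambda/(2-2H_\lambda)}.
\]
\item[(b)] Let $w$ be i.i.d.\ and symmetric, with $\Pr(|w(0)|>t)\le ct^{-\beta}$ and $\Pr(|w_1^{[\bar m]}(0)|>t)\ge c^{-1}t^{-\beta}$ for some $c>0$, $\beta>1$ and all $t\ge1$. Then the order is $\eps^{-\bar m/(\beta-1)}$.
\end{itemize}
\end{corollary}

\section{A Distribution-Free Tube Controller}\label{sec:controller}

\subsection{Construction}

We now define $\pi_{U,\delta}$ from a virtual input, a Lyapunov function for each block size, and an estimator.

\emph{Virtual input.} Choose $K$ such that $A_c+B_cK$ is nilpotent, and let
\begin{equation}\label{eq:q}
q(k+1)=(A_c+B_cK)q(k)-g(k),\qquad q(0)=0.
\end{equation}
Fix $a\in(0,1]$ such that $|g^{[m]}(k)|\le a$ for all $m$ and $k$ implies $|Kq(k)|\le\delta$. If $u=u^\circ+Kq$, then
\begin{equation}\label{eq:virtual}
(e^c-q)(k+1)=A_c(e^c-q)(k)+B_cu^\circ(k)+w^c(k)+g(k).
\end{equation}
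Up to the bounded offset $q$, the margin thus provides a small input $g$ which acts on all coordinates of $e^c$.

\begin{lemma}[Lyapunov functions]\label{lm:lyap}
For each $m$ there are continuous maps $V_m:\set{H}_m^m\to[0,\infty)$ and $\psi_m:\set{H}_m^m\to\set{H}_m$ with $\tau/C\le V_m\le C\tau$ and the following properties. For $|b|\le\bar b$, the increment $\Delta=V_m(A_m\xi+b)-V_m(\xi)$ satisfies $|\Delta|\le C$ and
\begin{equation}\label{eq:drift}
V_m(\xi)^m\Delta\le-V_m(\xi)^m+a|\psi_m(\xi)|+\langle\psi_m(\xi),b_1\rangle+CV_m(\xi)^{m-1},
\end{equation}
where $C$ depends on $\bar b$. For every $\eta>0$ there is $C_\eta$ with
\begin{equation}\label{eq:cont}
|\psi_m(\xi')-\psi_m(\xi)|\le\eta V_m(\xi)^m+C_\eta\tau(\xi'-\xi)^m .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

\emph{Estimator.} Fix a time $k$ and a block size $m$. Let $y(j)=e^{[m]}_m(j)$ for $j\ge0$ and $y(j)=0$ for $j<0$. For each power of two $T$ and each offset $0\le j<T$, Lemma~\ref{lm:scaling}(b) gives a unique $\tilde\xi^{T,j}\in\set{H}_m^m$ with
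\[
(A_m^{-t}\tilde\xi^{T,j})_m=y(k-t)\qquad\text{for }t=j,\ j+T,\ \ldots,\ j+(m-1)T.
\]
Let $\tilde\xi^T$ be the coordinatewise lower median of these $T$ vectors. The estimate is $\hat\xi^{[m]}(k)=\tilde\xi^T$, where $T$ is the smallest power of two such that
\begin{equation}\label{eq:lepski}
\tau(\tilde\xi^T-\tilde\xi^{T'})\le2C_0T'\qquad\text{for all powers of two }T'\ge T.
\end{equation}
The constant $C_0$ depends only on $(A,B,U,\delta)$ and is fixed in~\eqref{eq:clean} below. Since $\tilde\xi^T=0$ for $T>2(k+1)$, the estimate is well defined and takes finitely many operations.

\emph{Control law.} Let $\hat\psi_m=\psi_m(\hat\xi^{[m]}(k))$ and $\hat\psi=(\hat\psi_m)_m$. The controller applies
\begin{equation}\label{eq:law}
u(k)=u^\circ(k)+Kq(k),\qquad
u^\circ(k)\in\operatorname*{arg\,min}_{u\in U}\langle\hat\psi,\Pi Bu\rangle,\qquad
g^{[m]}(k)=\Big(-a\frac{\hat\psi_m}{|\hat\psi_m|},0,\ldots,0\Big).
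\end{equation}
We take the minimizer of least norm, and $g^{[m]}(k)=0$ if $\hat\psi_m=0$. By construction, $u(k)\in U+\delta\ball$.

\subsection{Pathwise Guarantee}

The controller leaves a large ball only after a period in which every competitor has often left a smaller one. The following notion makes this precise.

\begin{definition}[Shadow]
For $O\subseteq\N$ and $0<\alpha\le1$, let
\[
\Sh_\alpha(O)=\{k\in\N\mid \#(O\cap[s,k])\ge\alpha(k-s+1)\text{ for some }0\le s\le k\}.
\]
\end{definition}

The shadow contains $O$, grows with $O$, and grows as $\alpha$ decreases. The first claim below is the one-sided Hardy--Littlewood maximal inequality.

\begin{lemma}\label{lm:shadow}
We have $\#(\Sh_\alpha(O)\cap[0,k])\le\alpha^{-1}\#(O\cap[0,k])$ and $\Sh_\beta(\Sh_\alpha(O))\subseteq\Sh_{\alpha\beta}(O)$.
\end{lemma}

\begin{proof}
Fix an interval $[s,k]$. Take the largest point of $\Sh_\alpha(O)\cap[s,k]$ together with an interval witnessing its membership, and repeat to the left of that interval. The resulting intervals are disjoint and cover $\Sh_\alpha(O)\cap[s,k]$. Only the last one can extend to the left of $s$. Hence there is $s'\in[0,s]$ with
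\[
\#(O\cap[s',k])\ge\alpha\big(\#(\Sh_\alpha(O)\cap[s,k])+s-s'\big).
\]
Taking $s=0$ gives the first claim. If $[s,k]$ witnesses $k\in\Sh_\beta(\Sh_\alpha(O))$, the right-hand side is at least $\alpha\beta(k-s'+1)$.
\end{proof}

Since the blocks share the input, the control law yields only one weighted drift inequality for all of them. The next lemma turns it into a bound for each block.

\begin{lemma}[Separation of time scales]\label{lm:multi}
Let $V_1,\ldots,V_n:\N\to[0,\infty)$, $\ell_m=V_m^m$, $r\ge1$, $C_1\ge1$ and $O\subseteq\N$. Suppose that $\ell_m(0)\le C_1r$ and $|\Delta V_m(k)|\le C_1$ for all $m$ and $k$, and that
\begin{equation}\label{eq:weighted}
\sum_m\ell_m(k)\Delta V_m(k)\le-\frac12\sum_m\ell_m(k)+C_1r\qquad\text{for }k\notin O.
\end{equation}
Then $\max_m\ell_m(k)\le Cr$ for all $k\notin\Sh_\alpha(O)$, where $C$ and $\alpha$ depend only on $n$ and $C_1$.
\end{lemma}
\begin{proof}
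See Appendix.
\end{proof}

\begin{theorem}[Pathwise guarantee]\label{thm:path}
There are constants $\kappa_0$ and $\alpha$, depending only on $(A,B,U,\delta)$, with the following property. Let $w$ be any sequence, let $e$ solve~\eqref{eq:error} under~\eqref{eq:law}, and let $e^*$ solve~\eqref{eq:error} for any $U$-valued sequence $u^*$. If $r\ge1$ and $\varrho(e(0)-e^*(0))\le r$, then
\[
\{k\mid|e(k)|>\kappa_0r\}\subseteq\Sh_\alpha\big(\{k\mid|e^*(k)|>r\}\big).
\]
In particular, on every interval $[0,k]$, the first set has at most $1/\alpha$ times as many elements as there are times with $|e^*|>r$.
\end{theorem}

\begin{proof}
Let $O=\{k\mid|e^*(k)|>r\}$, $d=e-e^*$ and $\xi=d^c-q$. By~\eqref{eq:virtual},
\[
\xi(k+1)=A_c\xi(k)+b(k),\qquad b=B_c(u^\circ-u^*)+g.
\]
Here $|b|\le C$ regardless of the estimates. Extend $\xi$ to negative times with $b=0$.

\emph{Step 1: Estimation.} Fix $m$ and $k$, and let $\nu(j)=y(j)-\xi^{[m]}_m(j)$. Call a power of two $T$ \emph{clean} if fewer than $T/2$ times $j\in(k-mT,k]$ have $|\nu(j)|>T^m$. Each of these times is used by exactly one offset. For a clean $T$, more than half of the offsets $j$ therefore use only times with $|\nu|\le T^m$. For such an offset, Lemma~\ref{lm:scaling}(a) gives
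\[
\big|\big(A_m^{-t}(\tilde\xi^{T,j}-\xi^{[m]}(k))\big)_m\big|\le CT^m
\]
at all $m$ nodes $t$. Lemma~\ref{lm:scaling}(b) then gives $|D_T^{-1}(\tilde\xi^{T,j}-\xi^{[m]}(k))|\le C$. A median lies in every interval that contains more than half of the values, so
\begin{equation}\label{eq:clean}
\tau(\tilde\xi^T-\xi^{[m]}(k))\le C_0T\qquad\text{for clean }T.
\end{equation}
This defines $C_0$.

For $j\in\N\setminus O$ we have $|\nu(j)|\le|e^*(j)|+|q(j)|\le Cr$. For $-mT<j<0$ and $T\ge r^{1/m}$, the bound $\tau(\xi^{[m]}(0))\le r^{1/m}$ gives $|\nu(j)|\le CT^{m-1}r^{1/m}$. Hence there is a power of two $T_*\le Cr^{1/m}$ such that, for all $T\ge T_*$, only times in $O$ can have $|\nu|>T^m$ within $(k-mT,k]$.

Let $k\notin O_1:=\Sh_{1/(2n)}(O)$. Then all $T\ge T_*$ are clean, so $T_*$ satisfies~\eqref{eq:lepski}. The selected scale is thus at most $T_*$, and~\eqref{eq:lepski} and~\eqref{eq:clean} give
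\begin{equation}\label{eq:esterr}
\tau(\hat\xi^{[m]}(k)-\xi^{[m]}(k))^m\le(3C_0T_*)^m\le Cr.
\end{equation}

\emph{Step 2: Drift.} Since $u^*(k)\in U$, the law~\eqref{eq:law} yields
\[
\sum_m\big(a|\hat\psi_m|+\langle\hat\psi_m,b^{[m]}_1\rangle\big)=\langle\hat\psi,\Pi B(u^\circ-u^*)\rangle\le0.
\]
Write $V_m$ for $V_m(\xi^{[m]}(k))$. Summing~\eqref{eq:drift} over $m$ gives
\[
\sum_mV_m^m\Delta V_m\le-\sum_mV_m^m+C\sum_m|\hat\psi_m-\psi_m(\xi^{[m]}(k))|+C\sum_mV_m^{m-1}.
\]
Now use~\eqref{eq:cont}, \eqref{eq:esterr} and $V^{m-1}\le\eta V^m+C_\eta$ with a small $\eta$. This proves~\eqref{eq:weighted} for $k\notin O_1$.

\emph{Step 3: Conclusion.} The other hypotheses of Lemma~\ref{lm:multi} follow from Lemma~\ref{lm:lyap} and $\varrho(d(0))\le r$. By Lemmas~\ref{lm:multi} and~\ref{lm:shadow}, there is $\alpha$ such that $|\xi(k)|\le Cr$ for $k\notin\Sh_\alpha(O)$. Moreover $|q|\le C$, and $|d^{[0]}|\le Cr$ because $A_0$ is Schur stable. Since $O\subseteq\Sh_\alpha(O)$, we obtain $|e(k)|\le|d(k)|+r\le Cr$ for such $k$. The counting statement follows from Lemma~\ref{lm:shadow}.
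\end{proof}

\section{Stochastic MPC with Hard Input Constraints}

The controllers above use only the error, which therefore remains independent of the online optimization. Let such a controller take values in a set $U_e\subseteq\set{U}$ and have a PRS $\set{R}\subseteq\set{X}$ of level $p$. At time $k$, select nominal inputs $v_0,\ldots,v_{N-1}$ subject to
\begin{equation}\label{eq:mpc}
z_0=z(k),\quad z_{i+1}=Az_i+Bv_i,\quad z_i\in\set{X}\ominus\set{R},\quad v_i\in\set{U}\ominus U_e,\quad z_N=0,
\end{equation}
for $i=0,\ldots,N-1$, and set $v(k)=v_0$. Any measurable selection is allowed. In particular, one can minimize the expected cost given the measured state, as in~\cite{HWZ}.

\begin{corollary}[Recursive feasibility and constraint satisfaction]
If~\eqref{eq:mpc} is feasible at time zero, it is feasible at all times, and the closed loop satisfies~\eqref{eq:constraints}.
\end{corollary}

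\begin{proof}
The argument is that of~\cite[Theorems 1 and 2]{HWZ}. Both tightened sets contain the origin, so $(v_1,\ldots,v_{N-1},0)$ is feasible at the next time. Hence $u_x(k)=v(k)+u(k)\in\set{U}$, and $e(k)\in\set{R}$ implies $x(k)\in\set{X}$.
\end{proof}

\begin{remark}[Input left for the nominal system]
Let $\set{U}$ be compact and convex with $0\in\inte\set{U}$, and let $w$ be stationary, ergodic and integrable with $-\hat w\in\inte\set{M}(\set{U})$. The gauge of $-\hat w$ with respect to $\set{M}(\set{U})$ is shift invariant and hence constant. Theorem~\ref{thm:exist} therefore applies with $U_e=\theta\set{U}$ for some $\theta<1$, which leaves $(1-\theta)\set{U}$ to the nominal input.
\end{remark}

\begin{remark}[Computation]
The constants in our proofs are large, and the estimator stores the whole error history. The constant $\kappa$ need not enter the constraint tightening, since the error can be simulated offline and its PRS over a finite horizon can be estimated from samples~\cite{HZ}.
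\end{remark}

\section{Examples}

\subsection{Double Integrator}\label{sec:double}

Consider the system from~\cite{HWZ},
\[
A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}1/2\\1\end{bmatrix},\qquad w(k)=B\omega(k),
\]
with scalar $\omega(k)$, and impose $U=[-\bar u,\bar u]$ for any $\bar u>0$. There is one block of size two, and $\Pi$ selects the velocity. By Theorem~\ref{thm:exist}, tightness is achievable for every stationary ergodic integrable $\omega$ with $|\E\omega(0)|<\bar u$.

For i.i.d.\ standard Gaussian $\omega$, Corollary~\ref{cor:rates} shows that the smallest radius has order $\log^2(1/\eps)$. An unbounded linear tube controller gives order $\sqrt{\log(1/\eps)}$, and no knowledge of the future closes this gap. For fractional Gaussian noise with Hurst index $H\in[1/2,1)$, the order is $(\log(1/\eps))^{1/(1-H)}$. For i.i.d.\ Student noise with $\beta>1$ degrees of freedom, it is $\eps^{-2/(\beta-1)}$. One controller attains all of these orders.

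\subsection{Oscillator with a Periodic Load}

Identify $\mathbb{R}^2$ with $\mathbb{C}$. Let $A$ be multiplication by $e^{\mathrm{i}\vartheta}$ with $\vartheta/\pi$ irrational, and let a real input in $[-1,1]$ enter with $B=1$. Take $w(k)=c\cos(\vartheta k+\phi)+\omega(k)$, where $c\ge0$, the phase $\phi$ is uniform, and $\omega$ is independent of $\phi$, stationary, mixing, integrable and centered. Then $\hat w=\frac c2e^{\mathrm{i}\phi}$, and~\eqref{eq:support} shows that $\set{M}(U)$ is the disc of radius $2/\pi$. Tightness is therefore achievable for $c<4/\pi$ and impossible for $c>4/\pi$, whatever the size of $\omega$.

\section{Conclusion}

For stabilizable linear systems of spectral radius one with hard input constraints, the resonant amplitude of an integrable stationary disturbance decides whether bounded PRS of all levels exist, except on the boundary of the set $\set{M}(U)$. With a fixed input margin, a single causal controller matches the violation probabilities of all clairvoyant inputs up to constant factors in radius and probability, for every stationary disturbance and every radius of at least one. Sharp constants and an implementation with bounded memory remain open.

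\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lm:lyap}]
The function is Korobov's~\cite{Korobov}. We drop the index $m$, and let $m\times m$ matrices act on the components of $\xi$. Let $f(t)=((-t)^{i-1}/(i-1)!)_{i\le m}$, $E=\operatorname{diag}(1,\ldots,m)$, and
\[
G=\int_0^1ff^\top dt\succ0,\qquad X=\int_0^1(1-t)ff^\top dt\succ0.
\]
Computing the entries gives $EX+XE=G$. Since $f'=-Jf$, integration by parts gives $JX+XJ^\top=f(0)f(0)^\top-G$.

Let $Q(\xi)=\langle\xi,X^{-1}\xi\rangle$. For $\xi\ne0$, the first identity shows that $T\mapsto Q(D_T^{-1}\xi)$ has negative derivative, and it decreases from infinity to zero. Choose $c>0$ so small that $Q(\xi)=c$ implies $|(X^{-1}\xi)_1|\le2a$. Define $V(\xi)$ as the solution $T$ of $Q(D_T^{-1}\xi)=c$, and set $V(0)=0$. Then $V$ is smooth away from zero, invariant under $\Lambda$, and satisfies $V(D_T\xi)=TV(\xi)$. Hence $V$ is comparable to $\tau$. The gradient $\gamma=\partial V/\partial\xi_1$ is invariant under $D_T$. Set $\psi=V^m\Lambda\gamma$ and $\psi(0)=0$.

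Let $V(\bar\xi)=1$, $\zeta=X^{-1}\bar\xi$ and $h=\langle\zeta,G\zeta\rangle$. Implicit differentiation gives $\nabla V(\bar\xi)=2\zeta/h$. By the second identity,
\begin{equation}\label{eq:clf}
\langle\nabla V(\bar\xi),J\bar\xi\rangle=\frac{|\zeta_1|^2-h}{h}=-1+\frac{|\zeta_1|}2|\gamma(\bar\xi)|\le-1+a|\gamma(\bar\xi)|.
\end{equation}
Now let $\xi=D_T\bar\xi$ with $T=V(\xi)$ large. By~\eqref{eq:scaling} and Taylor expansion near the compact set $\{V=1\}$,
\begin{align*}
V(A_m\xi+b)&=T\,V\big(e^{J/T}\bar\xi+D_T^{-1}\Lambda^{-1}b\big)\\
&=T+\langle\nabla V(\bar\xi),J\bar\xi\rangle+\langle\Lambda\gamma(\bar\xi),b_1\rangle+O(1/T).
\end{align*}
Together with~\eqref{eq:clf}, this proves $|\Delta|\le C$ and~\eqref{eq:drift} for large $T$. For bounded $T$, the increment is bounded by continuity, and~\eqref{eq:drift} holds because $|\psi|\le CV^m\le C'V^{m-1}$.

For~\eqref{eq:cont}, suppose first that $\tau(\xi'-\xi)\le c_\eta V(\xi)$ with $c_\eta$ small. Scale to $V(\xi)=1$ and use the uniform continuity of $\psi$ on compact sets. Otherwise, both $|\psi(\xi)|$ and $|\psi(\xi')|$ are bounded by a multiple of $\tau(\xi'-\xi)^m$ that depends on $\eta$.
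\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:multi}]
We show by downward induction on $j=n,\ldots,0$ that there are $M\ge1$ and $\alpha$, depending only on $n$ and $C_1$, with
\begin{equation}\label{eq:ind}
\max_m\ell_m(k)\le M\max\{r,\ell_1(k),\ldots,\ell_j(k)\}\qquad\text{for }k\notin F:=\Sh_\alpha(O).
\end{equation}
The case $j=n$ is trivial, and $j=0$ is the claim. Assume~\eqref{eq:ind} for some $j\ge1$. Let $R$ be a large parameter. All $o(\cdot)$ terms refer to $R\to\infty$ and are uniform given $n$, $C_1$ and $M$. Define the threshold
\[
\theta=\big(R\max\{R^nr,\ell_1,\ldots,\ell_{j-1}\}\big)^{1/j}\ge R^{1/j}.
\]
For $m<j$, the function $v\mapsto(R\max\{R^nr,v^m\})^{1/j}$ has Lipschitz constant at most $R^{1/j-n(1/m-1/j)}$. The exponent is negative because $n(j-m)>m$. Hence $\Delta\theta=o(1)$.

Call $k$ \emph{high} if $V_j(k)\ge\theta(k)$. Time zero is not high for $R>C_1$. For $m>j$, we cap the faster variables by setting $W_m=\min\{V_m,(M\ell_j)^{1/m}\}$. Where $V_j>0$, define
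\[
Y=\frac1{\ell_j}\sum_{m>j}\frac{W_m^{m+1}}{m+1},\qquad\Psi=V_j+Y-2\theta .
\]
Let $k$ be high. At times $k$ and $k+1$ we have $Y\le M\sum_{m>j}(M\ell_j)^{1/m}=o(V_j)$. The caps change by $o(1)$, so $|\Delta W_m|\le C_1$ and
\[
\Delta\frac{W_m^{m+1}}{m+1}=W_m^m\Delta W_m+O\big((1+W_m)^{m-1}\big)=W_m^m\Delta W_m+o(\ell_j).
\]
The factor $1/\ell_j$ changes by a relative amount $O(1/V_j)$, which contributes $o(1)$ to $\Delta Y$. Therefore
\begin{equation}\label{eq:dpsi}
\Delta\Psi=\Delta V_j+\sum_{m>j}\frac{W_m^m}{\ell_j}\Delta W_m+o(1).
\end{equation}
In particular, $\Delta\Psi\le C_2:=C_1(1+nM)+1$ at every high time.

If in addition $k\notin F$, then~\eqref{eq:ind} gives $W_m(k)=V_m(k)$, so that $\Delta W_m\le\Delta V_m$. Since $O\subseteq F$, we can insert~\eqref{eq:weighted} into~\eqref{eq:dpsi} and obtain, for large $R$,
\[
\Delta\Psi\le\frac1{\ell_j}\sum_{m\ge j}\ell_m\Delta V_m+o(1)
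\le-\frac12+\frac{C_1}{\ell_j}\Big(r+\sum_{m<j}\ell_m\Big)+o(1)\le-\frac14 .
\]

Now suppose that $V_j(k)\ge3\theta(k)$, so that $\Psi(k)>0$. Let $s\ge1$ be the first time of the run of consecutive high times containing $k$. Since $s-1$ is not high, $V_j(s)\le\theta(s)+C_1+1$. Hence $\Psi(s)<0$ for large $R$, and $s<k$. Summing the increments of $\Psi$ gives
\[
\#(F\cap[s,k-1])\ge\frac{k-s}{4C_2+1}\ge\beta(k-s+1),\qquad\beta=\frac1{8C_2+2}.
\]
Thus $k\in\Sh_\beta(F)\subseteq\Sh_{\alpha\beta}(O)$ by Lemma~\ref{lm:shadow}. Fix a sufficiently large $R$. Outside $\Sh_{\alpha\beta}(O)$, which contains $F$, we have $\ell_j\le3^jR^{n+1}\max\{r,\ell_1,\ldots,\ell_{j-1}\}$. Combining this with~\eqref{eq:ind} proves the statement for $j-1$.
\end{proof}

The next two proofs use the transfer theorem~\cite{Kallenberg}. If $w'$ has the same distribution as $w$, and $Z$ is a random sequence defined jointly with $w$, then an extension of the probability space carries $Z'$ such that $(w',Z')$ has the same distribution as $(w,Z)$.

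\begin{lemma}\label{lm:gauge}
Let $w$ be stationary and $r\ge1$. Suppose that a $U$-valued clairvoyant input satisfies $\Pr(|e^*(k)|>r)\le\eps$ for all $k$. Then $\Pr(\varrho(e^*(t))>Cr)\le C\eps$ for all $t$.
\end{lemma}

\begin{proof}
Choose $u'$ such that $(w(t+\cdot),u')$ is distributed as $(w,u^*)$, and let $e'$ be the corresponding solution with $e'(0)=0$. The difference $d(j)=e^*(t+j)-e'(j)$ starts at $e^*(t)$ and is driven only by a bounded input. Let $T_m=\lceil r^{1/m}\rceil$. Except with probability $2n^2\eps$, we have $|d(iT_m)|\le2r$ for all $0\le i<m\le n$. On this event $|d^{[0]}(0)|\le2r$, and Lemma~\ref{lm:scaling}(a) gives $|(A_m^{iT_m}d^{[m]}(0))_m|\le CT_m^m$. Lemma~\ref{lm:scaling}(b) then gives $\tau(d^{[m]}(0))\le CT_m\le Cr^{1/m}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Let $u^*$ be as in Lemma~\ref{lm:gauge}. We allow a random initial error $e(0)$ for the controller, with arbitrary dependence on $w$, and prove
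\begin{equation}\label{eq:randinit}
\Pr(|e(k)|>\kappa r)\le\kappa\eps+\Pr(\varrho(e(0))>r)\qquad\text{for all }k.
\end{equation}
For each $t$, choose $e^t(0)$ such that $(w(t+\cdot),e^t(0))$ is distributed as $(w,e(0))$. Let $e^t$ be the closed-loop solution for these data. Then $e^t(k)$ is distributed as $e(k)$.

Let $O=\{j\mid|e^*(j)|>r\}$. Apply Theorem~\ref{thm:path} to $e^t$ and $e^*(t+\cdot)$, with a suitable constant multiple of $r$ as radius. If $\varrho(e^t(0))\le r$ and $\varrho(e^*(t))\le Cr$, it shows that $|e^t(k)|>\kappa r$ implies $t+k\in\Sh_\alpha(O)$. By Lemma~\ref{lm:gauge},
\[
\Pr(|e(k)|>\kappa r)\le\Pr(\varrho(e(0))>r)+C\eps+\Pr(t+k\in\Sh_\alpha(O)).
\]
By Lemma~\ref{lm:shadow}, the average of the last term over $0\le t<T$ is at most $(T+k)\eps/(\alpha T)$. Letting $T\to\infty$ and enlarging $\kappa$ proves~\eqref{eq:randinit}. The theorem follows by setting $e(0)=0$ and taking the infimum over $u^*$.
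\end{proof}

For the remaining upper bounds it suffices to construct a good clairvoyant input. We use a dyadic stopping rule of Calder\'on--Zygmund type. Dyadic intervals have the form $[iL,(i+1)L)$ with $i\in\N$ and $L$ a power of two. For a sequence $f$ and $I=[s,t)$, let $S_f(I)=\sum_{j\in I}A^{t-1-j}f(j)$. Given $\sigma>0$, call a dyadic interval $I$ of length $L$ \emph{$m$-good} if $\tau(S_f^{[m]}(I))\le\sigma L$.

Fix powers of two $T_m$. Let $L_m(k)$ be the smallest power of two $L\ge T_m$ with the following property: for all powers of two $L'\ge L$, both halves of the dyadic interval of length $2L'$ containing $k$ are $m$-good. Let $s_m(k)$ be the left endpoint of the dyadic interval of length $L_m(k)$ containing $k$.

\begin{lemma}[Dyadic cancellation]\label{lm:dyadic}
For every $\delta>0$ there is $\sigma\in(0,1]$ with the following property. If all $L_m(k)$ are finite, there is an input $u'$ with values in $\delta\ball$ such that the solution of $e^*(k+1)=Ae^*(k)+Bu'(k)+f(k)$, $e^*(0)=0$, satisfies
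\[
\big|e^{*[m]}(k)-S_f^{[m]}([s_m(k),k))\big|\le CL_m(k)^m,\qquad\big|e^{*[0]}(k)-S_f^{[0]}([0,k))\big|\le C.
\]
\end{lemma}

\begin{proof}
Let $I_m(k)$ be the dyadic interval of length $L_m(k)$ containing $k$. It is $m$-good. For $k'\in I_m(k)$, the conditions at all scales $L'\ge L_m(k)/2$ are the same for $k$ and $k'$, so $L_m(k')=L_m(k)$. The intervals $I_m(k)$ therefore partition $\N$.

Take $u'=Kq$ with $q$ from~\eqref{eq:q}. For small $\sigma$, Lemma~\ref{lm:scaling}(c) provides on each interval $I$ of this partition a virtual input with $|g^{[m]}|\le a$ whose total effect is $-S_f^{[m]}(I)$. By~\eqref{eq:virtual}, $e^{*[m]}-q^{[m]}$ then vanishes at the left endpoint of every interval. The bounds follow from Lemma~\ref{lm:scaling}(a), the boundedness of $q$, and the stability of $A_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
\emph{Necessity.} Since $\Pi A=\Lambda\Pi$, we have $T^{-1}\Lambda^{1-T}\Pi e^*(T)\in\hat w_T+\set{M}_T(U)$. If $e^*$ is tight, the left-hand side tends to zero in probability. Hence $-\hat w\in\set{M}(U)$ almost surely.

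\emph{A clairvoyant input.} Let $U'$ be compact and convex with $-\hat w\in\set{M}(U')$ almost surely, and let $\delta>0$. We claim that some clairvoyant input with values in $U'+\delta\ball$ makes the error tight.

Let $\sigma$ be as in Lemma~\ref{lm:dyadic}, and let $\eta>0$. Choose $T_0$ with $\set{M}(U')\subseteq\set{M}_{T_0}(U')+\eta\ball$. Since $-\Lambda^s\hat w\in\set{M}(U')$ for all $s$, we can measurably choose inputs $\bar u(j)\in U'$ on each block $[s,s+T_0)$, $s\in T_0\N$, such that
\[
\Big|\frac1{T_0}\sum_{j=s}^{s+T_0-1}\Lambda^{-j}\Pi B\bar u(j)+\hat w\Big|\le\eta .
\]
Put $f=w+B\bar u$. For a two-sided extension of $w$, define
\[
Z_k(L)=\sup_{L'\ge L}\frac1{L'}\max_{I\subseteq[k-2L',k+2L']}\Big|\sum_{j\in I}\big(\Lambda^{-j}\Pi w(j)-\hat w\big)\Big|,\qquad
W_k=\sup_{L\ge1}\frac1L\sum_{|j-k|\le2L}|w(j)|,
\]
where $I$ ranges over intervals. Since $\Lambda$ is orthogonal, the joint distribution of $Z_k(\cdot)$ and $W_k$ does not depend on $k$. By the ergodic theorem, $Z_k(L)\downarrow0$ and $W_k<\infty$ almost surely.

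Let $I\subseteq[k-2L,k+2L]$ be a dyadic interval of length $L$. On each subinterval of $I$, the sum of $\Lambda^{-j}\Pi f(j)$ has norm at most $LZ_k(L)+\eta L+CT_0$. With $t=\max I-j$, identity~\eqref{eq:scaling} gives
\[
D_L^{-1}S_f^{[m]}(I)=\frac1L\sum_{j\in I}e^{(t/L)J}\big(\Lambda_m^tf^{[m]}_1(j),0,\ldots,0\big)+O\Big(\frac1{L^2}\sum_{j\in I}|f(j)|\Big).
\]
The matrices $e^{(t/L)J}$ have bounded total variation in $t\in[0,L)$. Summation by parts yields
\[
|D_L^{-1}S_f^{[m]}(I)|\le C\big(\eta+Z_k(L)+(T_0+W_k)/L\big).
\]
Fix $\eta$ with $C\eta\le\sigma^n/2$. Let $\bar L(k)$ be the smallest power of two at which the right-hand side is at most $\sigma^n$. It is finite almost surely, and its distribution does not depend on $k$. With $T_m=1$ we have $L_m(k)\le\bar L(k)$. Lemma~\ref{lm:dyadic} now gives an input $\bar u+u'$ with
\[
|e^{*[m]}(k)|\le C\bar L(k)^m(1+W_k),\qquad\sup_k\E|e^{*[0]}(k)|<\infty .
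\]
This proves the claim.

\emph{The causal controller.} Let $\theta_i=1-2^{-i}$. For $i\ge1$, let $\pi_i=\pi_{\theta_iU,\delta_i}$, where $\delta_i>0$ satisfies $\delta_i\ball\subseteq2^{-i}U$. Each $\pi_i$ is $U$-valued. Start with $i=1$. At each time $k\ge1$, recover the past disturbances from~\eqref{eq:error} and compute $\hat w_k$. If $-\hat w_k\notin\theta_{i-1}\set{M}(U)$, increase $i$ by one and start $\pi_i$ afresh from the current error.

Suppose that $-\hat w\in\inte\set{M}(U)$ almost surely. Then $-\hat w_k$ eventually stays in some $\theta_i\set{M}(U)$, so there are finitely many restarts. Let $\Omega_{t,i}$ be the event that the last start occurs at time $t$ with index $i$. It is contained in the shift invariant event $\Omega_i=\{-\hat w\in\set{M}(\theta_{i-1}U)\}$.

If $\Omega_i$ has positive probability, then $w$ remains stationary conditionally on $\Omega_i$. Under this conditional distribution, the claim above gives a clairvoyant input with values in $\theta_{i-1}U+\delta_i\ball\subseteq\theta_iU$ and tight error. By~\eqref{eq:randinit}, the error under $\pi_i$, started at time $t$ from $e(t)$ and never restarted, is then tight as well. On $\Omega_{t,i}$ it coincides with the actual error from time $t$ on. Hence
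\[
\sup_k\Pr(\{|e(k)|>r\}\cap\Omega_{t,i})\to0\qquad\text{as }r\to\infty .
\]
Finitely many events $\Omega_{t,i}$ cover a probability arbitrarily close to one, which proves (a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mixing}]
Let $\Pi_1$ be $\Pi$ followed by the orthogonal projection onto $\ker(I-\Lambda)$. Then $\ker\Pi_1=\operatorname{range}(I-A)$. In a complex eigenbasis of $\Lambda$, each coordinate of $\hat w$ is zero or an eigenfunction of the shift. A mixing shift has only constant eigenfunctions, so $\hat w=\Pi_1\mu$. The projection of $\set{M}(U)$ onto $\ker(I-\Lambda)$ is $\Pi_1BU$, which gives the necessary condition.

For the sufficient condition, note that $\set{M}(U)=\set{M}(U-\bar u)+\Pi_1B\bar u=\set{M}(U-\bar u)-\hat w$. The pair $(\Lambda,\Pi B)$ is controllable and $\Lambda$ is orthogonal, so $\sum_{j=s}^{s+n-1}|B^\top\Pi^\top\Lambda^jy|\ge|y|/C$ for all $s$ and $y$. Since $0\in\inte(U-\bar u)$, formula~\eqref{eq:support} gives $0\in\inte\set{M}(U-\bar u)$.
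\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
For the lower bound, take any clairvoyant input as in Lemma~\ref{lm:gauge}. The difference $e^*(L)-S(L)$ is the response to a bounded input. Hence
\[
\tau(S^{[m]}(L))\le\tau(e^{*[m]}(L))+CL,\qquad|S^{[0]}(L)|\le|e^{*[0]}(L)|+C.
\]
Lemma~\ref{lm:gauge} gives $\bar P_C(r)\le C\eps$.

For the upper bound, apply Lemma~\ref{lm:dyadic} with $f=w$, and let $T_m$ be the smallest power of two not below $r^{1/m}$. The resulting input takes values in $\delta\ball\subseteq U/2$. By stationarity, a dyadic interval of length $L\ge T_m$ fails to be $m$-good with probability at most $P_\sigma(L,r)$. We may assume that $\sum_iP_\sigma(2^i,r)$ is finite. Then all $L_m(k)$ are finite almost surely by the Borel--Cantelli lemma, and
\[
\Pr(L_m(k)>T_m)\le2\sum_iP_\sigma(2^i,r).
\]
If $L_m(k)=T_m$, then $s_m(k)$ equals the deterministic time $s=T_m\lfloor k/T_m\rfloor$. Moreover, $\Pr(\tau(S_w^{[m]}([s,k)))>\sigma T_m)\le\bar P_\sigma(r)$. Adding the stable part gives
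\[
\eps^*(Cr,U/2)\le C\Big(\bar P_\sigma(r)+\sum_iP_\sigma(2^i,r)\Big).
\]
Theorem~\ref{thm:universal} completes the proof, since $P_c$ and $\bar P_c$ are nonincreasing in $c$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Here constants may depend on the distribution. Since $r^*\le r_\pi$, it suffices to evaluate the two bounds of Theorem~\ref{thm:size}. For a block of size $m$, write $T=\max\{L,r^{1/m}\}$.

(a) Let $\gamma=\min_\lambda(2-2H_\lambda)/m_\lambda\le1$, and use complex coordinates which diagonalize $\Lambda$. By~\eqref{eq:scaling}, a coordinate of $D_T^{-1}S^{[m]}(L)$ belonging to $\lambda$ has the form $T^{-1}\sum_{t<L}\lambda^th_t^\top w(L-1-t)$. The vectors $h_t$ are bounded and have bounded total variation. By summation by parts, the variance of this coordinate is at most
\[
\frac C{T^2}\int_{-\pi}^{\pi}\min\{T,|e^{\mathrm{i}\omega}-\lambda|^{-1}\}^2\varphi(\omega)\,d\omega\le CT^{2H_\lambda-2}.
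\]
It thus contributes at most $C\exp(-T^{2-2H_\lambda}/C)$ to $P_{1/\kappa}(L,r)$. The stable part has bounded variance. Summing over $L=2^i$ gives $\eps_\pi(\kappa r)\le C\exp(-r^\gamma/C)$.

Conversely, let $\lambda$ attain $\gamma$ and take $L=\lceil r^{1/m_\lambda}\rceil$. Integrating over $|e^{\mathrm{i}\omega}-\lambda|\le1/L$ shows that $\E|S_1^{[m_\lambda]}(L)|^2\ge L^{2H_\lambda}/C$. Hence $P_\kappa(L,r)\ge C^{-1}\exp(-Cr^\gamma)$.

(b) Each coordinate of $D_T^{-1}S^{[m]}(L)$ equals $T^{-1}\sum_{j<L}X_j$, with independent symmetric $X_j$ satisfying $|X_j|\le C|w(j)|$. Except with probability $CLT^{-\beta}$, all $X_j$ equal their truncations $\tilde X_j=X_j\mathbf{1}\{|X_j|\le T\}$. Fix $1<\beta'<\min\{\beta,2\}$ and $s>\max\{\beta,2\}$ with $(\beta'-1)s/2\ge\beta-1$. Rosenthal's inequality~\cite{Rosenthal} and $L\le T$ give
\[
\E\Big|\frac1T\sum_j\tilde X_j\Big|^s\le\frac C{T^s}\Big[\Big(\sum_j\E\tilde X_j^2\Big)^{s/2}+\sum_j\E|\tilde X_j|^s\Big]
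\le C\big[(LT^{-\beta'})^{s/2}+LT^{-\beta}\big]\le CLT^{-\beta}.
\]
Thus $P_{1/\kappa}(L,r)\le CL\max\{L,r^{1/\bar m}\}^{-\beta}$. A union bound over the geometrically decaying terms of $S^{[0]}(L)$ bounds the stable contribution by $Cr^{-\beta}$. Summing over $L=2^i$ gives $\eps_\pi(\kappa r)\le Cr^{-(\beta-1)/\bar m}$.

Conversely, L\'evy's inequality~\cite[Proposition 2.3]{Ledoux} states that $\Pr(\max_j|Y_j|>t)\le2\Pr(|\sum_jY_j|>t)$ for independent symmetric random vectors $Y_j$. Applying it to $S_1^{[\bar m]}(L)$ with $L=\lceil r^{1/\bar m}\rceil$ gives $P_\kappa(L,r)\ge L^{1-\beta}/C$.
\end{proof}

\end{document}
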